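\documentclass[twocolumn,twoside,10pt]{IEEEtran}
\usepackage{amsfonts,amsmath,algorithmic}

\newcommand{\mO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Tk}{\mathcal{T}_k}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\hF}{\hat{F}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\cin}{c^{\mathrm{in}}}
\newcommand{\cout}{c^{\mathrm{out}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{An adaptive algorithm for exact projection onto wavelet trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an algorithm which computes the exact projection of any $y\in\RR^N$ onto wavelet trees of sparsity $k$, at a cost which adapts to the signal. Up to logarithmic factors, the $\mO(Nk)$ bound of Cartis and Thompson is replaced by $N+m\min\{k^\alpha,\kappa\}$. Here $m\le N$ counts the coefficients above a threshold, $1+\alpha\le2$ is any achievable exponent for $(\min,+)$-convolution, and $\kappa$ measures how closely suboptimal trees crowd the optimum. For signals quantized to a fixed number of bits the complexity is nearly linear in $N$ for every $k$, where the best earlier bound was about $N\sqrt{k}$.
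\end{abstract}

\begin{IEEEkeywords}
Tree sparsity, wavelets, dynamic programming, $(\min,+)$-convolution, quantization.
\end{IEEEkeywords}

\section{Introduction}\label{intro}

The wavelet coefficients of a signal are indexed by the nodes of a tree, and for piecewise smooth signals the significant ones tend to form a connected set around the root. Model-based compressed sensing~\cite{modelbased} takes advantage of this. Its recovery algorithms repeatedly compute a \textit{tree projection}: given $y\in\RR^N$, they look for a nearest vector supported on a rooted subtree with $k$ nodes. Our subject is the cost of doing so exactly. Throughout, $\tO$ hides powers of $\log N$.

The classical fast methods solve a linear programming relaxation~\cite{CSSA} or a Lagrangian relaxation~\cite{donoho}, and can miss the projection for a prescribed $k$. Nearly linear-time approximation algorithms are also available~\cite{HIS,BIS,MWW}. Cartis and Thompson~\cite{CT} gave a dynamic program, ETP, which is always exact and has complexity $\mO(Nk)$.

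Progress on the exact problem has come through $(\min,+)$-convolution, the map from sequences $(a_i)$ and $(b_j)$ to $c_l=\min_{i+j=l}(a_i+b_j)$. This is the basic step of ETP, and on general trees the two problems are subquadratically equivalent~\cite{BIS,CMWW}. Let $\alpha\in(0,1]$ be such that real sequences of length $n$ can be convolved in $\mO(n^{1+\alpha})$ operations. ETP can then be run in $\tO(Nk^\alpha)$ operations. Alman and Vassilevska Williams~\cite{AVW} recently gave a Las Vegas algorithm for the real $(\min,+)$ matrix product with expected cost $\mO(n^{2.998})$, so the reduction in~\cite{necklaces} allows $\alpha=0.999$. Their work is still being refined (see for example~\cite{CIMY}), and so we keep $\alpha$ as a parameter.

More is known when the energies $y_i^2$ are integers bounded by $W$. Monotone integer sequences of length $n$ with entries in $[0,M]$ can be convolved in time $n\sqrt{M}$, up to logarithmic factors~\cite{CDXZ,BDP}; see~\cite{JPSX} for a derandomization. Applied within ETP, this gives $\tO(N\sqrt{kW})$, which is about $N^{3/2}$ when $k$ is proportional to $N$, even if $W=1$. Bateni et al.~\cite{BHSS} asked whether small integer weights allow almost linear time. To our knowledge, $\tO(Nk^\alpha)$ and $\tO(N\sqrt{kW})$ are the best bounds in the literature for exact projection, also on wavelet trees.

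Here we describe an algorithm which is exact for every real input and has complexity
\begin{equation}\label{mainbound}
\tO\big(N+m\min\{k^\alpha,\kappa\}\big).
\end{equation}
The quantities $m\le N$ and $\kappa$ are defined in Section~\ref{prelim}, and neither has to be supplied to the algorithm. For integer energies, (\ref{mainbound}) is at most
$$\tO\Big(N+\sum_i\min\{k^\alpha,y_i^2\}\Big),$$
which answers the question of~\cite{BHSS} in the case of wavelet trees. For real coefficients whose sorted magnitudes follow a power law, it is at most $\tO(N+k^{1+\alpha})$. Up to logarithmic factors, (\ref{mainbound}) never exceeds either of the earlier bounds, and these examples give polynomial gains whatever the value of $\alpha$. We do not lower the worst-case exponent over all real signals: if $m$ is of order $N$ and $\kappa\ge k^\alpha$, then (\ref{mainbound}) is $\tO(Nk^\alpha)$.

The closest earlier techniques are the prediction method of~\cite{BHSS} and the near-convex convolution of Bringmann and Cassis~\cite{BC}. Both use a fractional relaxation to confine the integers in a knapsack computation to a short range. Combined with Lemma~\ref{gap} below, they offer another route to $\tO(NW)$ for integer energies, but they depend on integrality for exactness. We also borrow the Lagrangian recursion of~\cite{donoho}, the trimming of a Lagrangian solution along a tree traversal~\cite{HIS}, an initial bottleneck estimate as in~\cite{LR}, rounding at geometric scales followed by algebraic multiplication~\cite{zwick,BIS,MWW}, and a three-moment equality test used for sparse convolution~\cite{BFN}. Our main addition is a way to obtain exact answers for real data from the rounded computation. Exact ties, however numerous, are recognized at no extra cost, and further work is charged only to trees which are nearly optimal without being optimal.

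\section{Motivation and preliminaries}\label{prelim}

We use the tree of~\cite{CT}. It has $N=d^J$ nodes in levels $0,\ldots,J$, with $d,J\ge2$. The root, node $1$, has $d-1$ children, and each node in levels $1,\ldots,J-1$ has $d$ children. Write $\ch(v)$ for the set of children of $v$. A \textit{rooted tree} is a set of nodes containing the root and closed under taking parents, and $\mathcal{T}_l$ is the family of rooted trees with $l$ nodes. We fix $2\le k<N$, the other cases being trivial.

Put $w_i=y_i^2$ and $w(S)=\sum_{i\in S}w_i$, and let $w_{(j)}$ be the $j$th largest $w_i$. A tree projection is obtained by keeping the entries of $y$ on a set $S\in\Tk$ which maximizes $w(S)$~\cite[Lemma 1]{CT}. We call such a set \textit{optimal}, and accept any optimal set as the answer.

Let $F(l)=\max_{S\in\mathcal{T}_l}w(S)$, let $\hF$ be the least concave majorant of $F$ on $[1,N]$, and define
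\begin{equation}\label{gamma}
\gamma=\hF(k)-F(k),\qquad \lambda=\hF(k)-\hF(k-1).
\end{equation}
Since $F$ is nondecreasing, $\lambda\ge0$. The relaxations of Section~\ref{intro} compute $\hF(k)$, so $\gamma$ is their duality gap. It can be positive for all $k$ even on very simple signals. If $d=2$ and $y$ is the indicator vector of the finest level, then $F(k)\le(k-1)/2<\hF(k)$ whenever $1<k<N$.

The relaxation is nevertheless a good point of reference. Write $x^{\pm}=\max\{\pm x,0\}$ and define, from fine to coarse levels,
\begin{equation}\label{V}
V(v)=w_v-\lambda+\sum_{c\in\ch(v)}V(c)^+.
\end{equation}
The \textit{loss} of a rooted tree $S$ is $L(S)=V(1)-w(S)+\lambda|S|$. Introduce the nonnegative \textit{costs} $\cin_v=V(v)^-$ and $\cout_v=V(v)^+$. Summing (\ref{V}) over $v\in S$ and using $x^+=x+x^-$ gives
\begin{equation}\label{loss}
L(S)=\sum_{v\in S\setminus\{1\}}\cin_v+\sum_{v\in\partial S}\cout_v,
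\end{equation}
where $\partial S$ is the set of nodes outside $S$ whose parent is in $S$.

Let $S_-$ be the largest rooted tree whose non-root nodes all have $V>0$, and define $S_+$ likewise with $V\ge0$. By (\ref{loss}), both have zero loss, and every tree of zero loss lies between them. In particular $V(1)=\max_l[F(l)-\lambda l]$. The line of slope $\lambda$ through $(k,\hF(k))$ supports $\hF$, so this maximum equals $\hF(k)-\lambda k$. Hence
\begin{equation}\label{lossk}
L(S)=\hF(k)-w(S)\qquad\mbox{for }S\in\Tk,
\end{equation}
and the optimal sets are the members of $\Tk$ with loss $\gamma$.

We can now define the parameters in (\ref{mainbound}). A node is \textit{heavy} if $w_i\ge\lambda/2$, and $m$ is the number of heavy nodes. The \textit{crowding number} $\kappa$ is the least integer $q\ge1$ for which
\begin{equation}\label{kappa}
\#\left\{S\in\Tk:\;0<F(k)-w(S)\le\gamma/q\right\}<q.
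\end{equation}
The left side is nonincreasing in $q$, so (\ref{kappa}) holds for all $q\ge\kappa$. Optimal trees, of which there may be exponentially many, are not counted.

Call a non-root node \textit{active} if it is heavy or has a heavy descendant, and \textit{inactive} otherwise. The following lemma draws on the small depth of the tree.

\begin{lem}\label{gap}
(a) $\gamma\le J\lambda$.

(b) $w_{(k+1)}/J\le\lambda\le w_{(\lceil(k-1)/J\rceil)}$.

(c) An optimal set contains at most $2J$ inactive nodes.
\end{lem}

\begin{IEEEproof}
The point $(k,\hF(k))$ is a convex combination of points $(l,F(l))$ on the supporting line of slope $\lambda$. There are therefore trees of zero loss with at most $k$ nodes and with at least $k$ nodes, so $|S_-|\le k\le|S_+|$.

(a) If $|S_-|=k$ then $\gamma=0$. Otherwise, let $Z$ consist of the first $k-|S_-|$ nodes of $S_+\setminus S_-$ in depth-first preorder, and let $z$ be the last of them. Then $S_-\cup Z\in\Tk$, and its loss is $\sum_{v\in Z}(\lambda-w_v)$. At most $J$ nodes of $Z$ lie on the path from the root to $z$, and each contributes at most $\lambda$. If $v\in Z$ is off this path, all its descendants precede $z$ and none is in $S_-$, so those in $S_+$ belong to $Z$. The rest of $Z$ is thus a disjoint union of sets, each consisting of a node $v\in S_+$ and all its descendants in $S_+$. By (\ref{V}), such a set contributes $-V(v)\le0$.

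(b) Suppose that $v\neq1$ and $w_v>J\lambda$. Then $V(v)>(J-1)\lambda$, and $V$ falls by at most $\lambda$ from a node to its parent, so $v\in S_-$. Since $S_-$ contains the root and has at most $k$ nodes, $w_{(k+1)}\le J\lambda$. For the upper bound, $S_+$ has at least $(k-1)/J$ leaves, and each leaf $v$ satisfies $w_v-\lambda=V(v)\ge0$.

(c) If $\lambda=0$, no node is inactive. Otherwise, deleting the inactive nodes from an optimal set leaves a rooted tree, and lowers the loss by at least $\lambda/2$ per node. Losses are nonnegative, so at most $2\gamma/\lambda\le2J$ nodes are deleted.
\end{IEEEproof}

\section{The ATP algorithm}\label{algorithm}

Adaptive tree projection (ATP, Algorithm 1) works in rounds, with a parameter $q=1,2,4,\ldots$ which serves as a guess for $\kappa$. Each round makes two passes. The first computes lower bounds on the entries of a dynamic programming table, and identifies entries for which the bound is exact. The second evaluates those remaining entries which could affect the answer.

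\textit{The recursion.} Each nonempty set $\ch(v)$ is called a \textit{group}. A group $X$ with more than one member is \textit{split} into two groups $X'$ and $X''$ whose sizes differ by at most one, and so on down to singletons. Below a singleton $\{v\}$ comes the group $\ch(v)$, unless $v$ is a leaf. A descending chain in this hierarchy contains at most $H=J\lceil\log_2d\rceil\le2\log_2N$ split groups. There are fewer than $N$ split groups and fewer than $N$ singletons. Let $T_X$ consist of the members of $X$ and their descendants. Each node lies in at most $H+J$ of the sets $T_X$.

A \textit{selection} in $X$ is a set $S\subseteq T_X$ which contains the parent of each node of $S\setminus X$. Its loss $L(S)$ is the sum of $\cin_v$ over $v\in S$, plus the sum of $\cout_v$ over those $v\in T_X\setminus S$ which belong to $X$ or have their parent in $S$. By (\ref{loss}), deleting the root turns a rooted tree into a selection in $\ch(1)$ with the same loss.

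Let $p_X$ be the number of active nodes in $T_X$, and put
\begin{equation}\label{nX}
n_X=\min\{k-1,\;|T_X|,\;p_X+2J\}.
\end{equation}
An \textit{entry} is a pair $e=(X,l)$ with $0\le l\le n_X$. We define $g$ on entries by
\begin{align}
g(X,l)&=\min_{i+j=l}\,[g(X',i)+g(X'',j)],\label{rec1}\\
g(\{v\},l)&=\begin{cases}\cout_v,&l=0,\\ \cin_v+g(\ch(v),l-1),&l\ge1,\end{cases}\label{rec2}
\end{align}
with $g(\emptyset,0)=0$. The right sides are defined because $n_X\le n_{X'}+n_{X''}$ and $n_{\{v\}}\le1+n_{\ch(v)}$. Thus $g(X,l)$ is the least loss of a selection of size $l$ which respects the limits (\ref{nX}) in all groups below $X$. Optimal sets respect these limits by Lemma~\ref{gap}(c), so $g(e_0)=\gamma$ for the entry $e_0=(\ch(1),k-1)$.

\textit{Preprocessing.} To find $\lambda$, compute for each group the concave majorant of the largest energy of a selection, as a function of its size. At a split group this amounts to merging two sorted lists of slopes. At a singleton it amounts to a shift and an upper hull scan. The work is $\mO(|T_X|)$ per group, and so $\tO(N)$ in total. We then evaluate (\ref{V}) and (\ref{nX}).

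Let $\beta$ be the minimum, over $S\in\Tk$, of the largest term in (\ref{loss}). Then
\begin{equation}\label{beta}
\beta\le\gamma\le N\beta.
\end{equation}
To test whether $\beta\le x$, record for each group the sizes of the selections which incur no cost above $x$. A split group needs one polynomial product of degree at most $|T_X|$. Polynomials of degree $n$ can be multiplied in $\mO(n\log n\log\log n)$ arithmetic operations~\cite{CK}, so a binary search over the sorted costs finds $\beta$ in $\tO(N)$ operations. If $\beta=0$, tracing back through these records gives a member of $\Tk$ with zero loss, and we stop.

If $\beta>0$, replace every cost exceeding $3N\beta$ by $3N\beta$. From now on $L$ and $g$ refer to the new costs, so that $g\le3N^2\beta$. A tree whose loss is altered has new loss at least $3N\beta>2\gamma$. Hence $g(e_0)=\gamma$ still holds, and (\ref{lossk}) remains valid for every tree whose new loss is at most $2\gamma$.

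\textit{The first pass.} Given an integer $1\le q\le N$, set
\begin{equation}\label{params}
\theta=\frac1{12Hq},\qquad Q=\frac{12H}{\theta},\qquad u_t=\frac{2^t\theta\beta}{6N},
\end{equation}
and let $\phi(x)=(1+\theta)x+\theta\beta$. Note that $Q$ is an even integer. Moving from fine to coarse levels, we give each entry a value $\tg(e)\ge0$ and declare some entries \textit{settled}.

At a singleton we apply (\ref{rec2}) to $\tg$. The entry $(\{v\},l)$ is settled if $l=0$, if $v$ is a leaf, or if $(\ch(v),l-1)$ is settled.

At a split group write $a_i=\tg(X',i)$ and $b_j=\tg(X'',j)$. For $e=(X,l)$, let
$$M_t=\min_{i+j=l}\big(\lfloor a_i/u_t\rfloor+\lfloor b_j/u_t\rfloor\big).$$
Take the least $t\ge0$ with $M_t\le Q$, and write $u=u_t$ and $M=M_t$. A pair $(i,j)$ with $i+j=l$ is \textit{tight} if
$$\lfloor a_i/u\rfloor+\lfloor b_j/u\rfloor\le M+1.$$
The entry $e$ is settled if every tight pair consists of two settled entries and all tight pairs have the same sum $a_i+b_j$. In that case $\tg(e)$ is this common sum, and otherwise $\tg(e)=uM$. Section~\ref{complexity} shows how to decide this without listing the pairs.

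A \textit{tight selection} for $e$ is one obtained by unwinding the recursion from $e$, using some tight pair at each split group that is reached. Every entry has at least one.

\begin{lem}\label{first}
Let $e$ be an entry.

(a) Every tight selection $S$ for $e$ satisfies
$$\tg(e)\le g(e)\le L(S)\le\phi(\tg(e)).$$

(b) If $e$ is settled, all its tight selections have loss $\tg(e)$, and so $\tg(e)=g(e)$. If $e$ is not settled, it has two tight selections with different losses.
\end{lem}

\begin{IEEEproof}
(a) Consider a split group. A pair attaining $M$ has $a_i+b_j<u(M+2)$, so every pair minimizing $a_i+b_j$ is tight. Whether or not $e$ is settled, it follows that
$$uM\le\tg(e)\le\min_{i+j=l}(a_i+b_j).$$
Induction gives $\tg\le g$, while $g(e)\le L(S)$ is immediate from the recursion.

If $t>0$, then $Q+1\le M_{t-1}\le2M+2$. As $Q$ is even, $M\ge Q/2$, and so $u\le2\tg(e)/Q$. For any $t$, each tight pair therefore satisfies
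\begin{equation}\label{step}
a_i+b_j<uM+3u\le(1+6/Q)\,\tg(e)+3u_0.
\end{equation}
Suppose that there are $r$ split groups at or below $X$, and at most $h$ on any descending chain from $X$. Then
$$L(S)\le(1+6/Q)^h\,[\tg(e)+3ru_0].$$
This follows by induction, from (\ref{step}) at split groups and from $\cin_v\ge0$ at singletons. Finally, $(1+6/Q)^H\le \exp(\theta/2)\le1+\theta$ and $3(1+\theta)Nu_0\le\theta\beta$, which proves (a).

(b) We use induction, the singleton case being clear. If $e$ is settled, a tight selection through the pair $(i,j)$ has loss $a_i+b_j=\tg(e)$. If $e$ is not settled, there are two possibilities. Some tight pair may contain an entry which is not settled. We then take two tight selections of different losses for that entry, and join each to a fixed tight selection for its partner. Otherwise there are two tight pairs of settled entries with different sums, and these sums are losses of tight selections for $e$.
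\end{IEEEproof}

\textit{The second pass.} We \textit{request} $e_0$ and visit the groups from coarse to fine levels. A requested entry which is not settled is \textit{open}. If the current group has $q$ or more open entries, the round is abandoned. Otherwise each of its open entries makes further requests. An open entry $(\{v\},l)$ requests $(\ch(v),l-1)$. An open entry $e=(X,l)$ of a split group scans all pairs with $i+j=l$, and requests $(X',i)$ and $(X'',j)$ whenever
\begin{equation}\label{cand}
a_i+b_j\le\phi(\tg(e)).
\end{equation}

If the round is not abandoned, we compute $g$ on the open entries from fine to coarse levels. We use $g=\tg$ on settled entries, and restrict the minimum in (\ref{rec1}) to pairs satisfying (\ref{cand}). We then trace back from $e_0$. At each split group that is reached, we scan for a pair of settled or open entries which attains the minimum in (\ref{rec1}).

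\begin{lem}\label{second}
A round which is not abandoned returns an optimal set. No round with $q\ge\kappa$ is abandoned.
\end{lem}

\begin{IEEEproof}
By Lemma~\ref{first}(a), a pair attaining the minimum in (\ref{rec1}) has $a_i+b_j\le g(e)\le\phi(\tg(e))$, so it satisfies (\ref{cand}). The values computed for open entries are therefore correct. The traceback always finds a suitable pair, since a minimizing pair serves for an open entry and any tight pair serves for a settled one. It produces a member of $\Tk$ with loss $g(e_0)=\gamma$.

For the second statement, define a \textit{context} for $e=(X,l)$ to be a rooted tree $R$ with $k-l$ nodes which avoids $T_X$ and contains the parent of the members of $X$. For each selection $S$ in $X$ of size $l$, we have $R\cup S\in\Tk$ and $L(R\cup S)=\rho+L(S)$. Here $\rho\ge0$ collects the terms of (\ref{loss}) outside $T_X$, and does not depend on $S$. We claim that a requested entry $e$ with $h$ split groups strictly above it has a context satisfying
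\begin{equation}\label{context}
\rho+\tg(e)\le\phi^{2h}(\gamma),
\end{equation}
where powers of $\phi$ denote iteration.

For $e_0$, take $R=\{1\}$ and $\rho=0$. When $(\{v\},l)$ makes a request, add $v$ to its context, which leaves the left side of (\ref{context}) unchanged. When $e=(X,l)$ requests $(X',i)$ through the pair $(i,j)$, add a tight selection for $(X'',j)$ to the context. Now $\phi$ is increasing, and $x+\phi(x')\le\phi(x+x')$ for $x\ge0$. By Lemma~\ref{first}(a) and (\ref{cand}), the new value $\rho'$ satisfies
\begin{align*}
\rho'+a_i&\le\rho+a_i+\phi(b_j)\le\phi(\rho+a_i+b_j)\\
&\le\phi\big(\rho+\phi(\tg(e))\big)\le\phi^2(\rho+\tg(e)).
\end{align*}
Requests to $X''$ are symmetric, and the claim follows.

Completing such a context with a tight selection for $e$ gives a member of $\Tk$ with loss at most $\phi^{2H+1}(\gamma)$. Since $\phi(x)+\beta=(1+\theta)(x+\beta)$ and $\beta\le\gamma$,
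\begin{align*}
\phi^{2H+1}(\gamma)&=\gamma+\big[(1+\theta)^{2H+1}-1\big](\gamma+\beta)\\
&\le\gamma+4(2H+1)\theta\gamma\;\le\;\gamma+\gamma/q.
\end{align*}
If $e$ is open, Lemma~\ref{first}(b) provides two such completions with different losses. At least one of them is not optimal, and by (\ref{lossk}) it is counted in (\ref{kappa}). This tree has exactly $l$ nodes in $T_X$, so distinct open entries of $X$ give distinct trees. When $q\ge\kappa$, every group therefore has fewer than $q$ open entries.
\end{IEEEproof}

\medskip
\noindent\textbf{Algorithm 1. Adaptive tree projection (ATP).}\\
\textbf{Inputs:} $d\ge2$, $y\in\RR^N$ with $N=d^J$, and $2\le k<N$.
\begin{algorithmic}
\STATE Compute $\lambda$, the costs, the limits $n_X$, and $\beta$
\IF{$\beta=0$}
\STATE Trace back a set $S\in\Tk$ of zero loss and stop
\ENDIF
\STATE Lower all costs above $3N\beta$ to $3N\beta$, and set $q=1$
\WHILE{$q<k^\alpha$}
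\STATE First pass: compute $\tg$ and the settled entries
\STATE Second pass: find the open entries
\IF{the round is not abandoned}
\STATE Evaluate the open entries, trace back $S$ and stop
\ENDIF
\STATE $q=2q$
\ENDWHILE
\STATE Evaluate (\ref{rec1})--(\ref{rec2}) in full by $(\min,+)$-convolution
\STATE Trace back $S$
\end{algorithmic}
\textbf{Output:} $\hat y$, equal to $y$ on $S$ and to zero elsewhere.

\section{Complexity analysis}\label{complexity}

We count comparisons and exact arithmetic operations on real numbers. Unlike the recursion of ETP, ours uses multiplications and divisions, and these are included in the count. The constants in the following theorem do not depend on $d$.

\begin{thm}\label{main}
Let $\alpha\in(0,1]$ be such that the $(\min,+)$-convolution of real sequences of length $n$ can be computed in $\mO(n^{1+\alpha})$ operations. For every $y\in\RR^N$ and $2\le k<N$, ATP returns an exact tree projection of $y$ of sparsity $k$ in
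$$\tO\big(N+m\min\{k^\alpha,\kappa\}\big)$$
operations. It is deterministic if the convolution routine is, as for $\alpha=1$. With a Las Vegas routine the bound holds in expectation.
\end{thm}

\begin{IEEEproof}
Correctness was established in Section~\ref{algorithm}, as was the $\tO(N)$ cost of preprocessing. We next bound the cost of the first pass at a split group $X$.

All $a_i$ and $b_j$ lie in $[0,3N^2\beta]$, so $M_t=0$ once $u_t>3N^2\beta$. Only $\mO(\log N)$ scales are therefore needed. Fix a scale $u=u_t$ and discard the indices $i$ with $\lfloor a_i/u\rfloor>Q+1$, which cannot occur in a tight pair at this scale. The remaining floors are found by binary search. Form the polynomials
$$A=\sum_i x^iz^{\lfloor a_i/u\rfloor},\qquad
A_s=\sum_{i\ \mathrm{settled}}a_i^s\,x^iz^{\lfloor a_i/u\rfloor}$$
for $s=0,1,2$, with $a_i^0=1$. Form $B$ and $B_s$ from $(b_j)$ in the same way. Compute
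\begin{gather*}
AB,\qquad A_0B_0,\qquad A_1B_0+A_0B_1,\\
A_2B_0+2A_1B_1+A_0B_2.
\end{gather*}
The substitution $x=z^{2Q+3}$ turns these into univariate products of degree $\mO(n_XQ)$, which cost $\tO(n_Xq)$ operations.

For each $l$, the coefficients of $x^lz^0,\ldots,x^lz^Q$ in $AB$ show whether $M_t\le Q$, and give $M_t$ if so. This determines the scale and the value $M$ for the entry $(X,l)$. At that scale, add the coefficients of $x^lz^M$ and $x^lz^{M+1}$ in each of the four polynomials, and call the results $\nu,\sigma_0,\sigma_1,\sigma_2$. Then $\nu\ge1$ is the number of tight pairs, and $\sigma_s$ is the sum of $(a_i+b_j)^s$ over the tight pairs of settled entries. By the equality case of the Cauchy--Schwarz inequality, the entry is settled if and only if
\begin{equation}\label{test}
\sigma_0=\nu\qquad\mbox{and}\qquad\sigma_0\sigma_2=\sigma_1^2,
\end{equation}
and its value is then $\sigma_1/\sigma_0$.

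If $n_X<q$, we instead inspect all pairs directly. The first pass thus costs $\tO(n_X\min\{n_X,q\})$ at $X$. So does the second, which processes at most $\min\{n_X+1,q\}$ open entries with $\mO(n_X)$ operations each. Singletons and the traceback cost $\mO(n_X)$ per group.

We now sum over groups. Those with $p_X=0$ have $n_X\le2J$, and together cost $\tO(N)$. If $p_X>0$ then $T_X$ contains a heavy node, so there are at most $m(H+J)$ such groups. There are at most $mJ$ active nodes, each lying in at most $H+J$ sets $T_X$. Hence
\begin{equation}\label{sum}
\sum_{X:\,p_X>0}n_X\le\sum_{X:\,p_X>0}(p_X+2J)\le3mJ(H+J),
\end{equation}
and a round costs $\tO(N+mq)$.

There are $\mO(\log N)$ rounds. Each has $q<k^\alpha$, and also $q<2\kappa$ by Lemma~\ref{second}, so their total cost is within the stated bound. If every round is abandoned, the last one has $q\ge k^\alpha/2$, and therefore $\kappa>k^\alpha/2$. By (\ref{sum}) and $n_X<k$, the full evaluation then costs
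$$\mO\Big(\sum_Xn_X^{1+\alpha}\Big)=\tO(N+mk^\alpha),$$
which is again within the bound.
\end{IEEEproof}

For two familiar classes of signals, Lemma~\ref{gap} turns Theorem~\ref{main} into bounds which hold for every arrangement of the coefficients on the tree.

\begin{cor}\label{classes}
(a) Suppose that $F(k)-w(S)\ge\mu>0$ for all suboptimal $S\in\Tk$. Then ATP has complexity
$$\tO\Big(N+\sum_{i=1}^N\min\{k^\alpha,\,y_i^2/\mu\}\Big).$$
This applies with $\mu=1$ to integer energies, and with $\mu=\Delta^2$ to $y\in\Delta\ZZ^N$. For $b$-bit fixed-point coefficients the complexity is $\tO(4^bN)$ for every $k$.

(b) Suppose that $Ej^{-r}\le w_{(j)}\le CEj^{-r}$ for all $j$, where $E>0$ is arbitrary and $C,r>0$ are constants. Then ATP has complexity $\tO(N+k^{1+\alpha})$.
\end{cor}

\begin{IEEEproof}
(a) The set in (\ref{kappa}) is empty for $q=\lfloor\gamma/\mu\rfloor+1$, so $\kappa\le1+J\lambda/\mu$ by Lemma~\ref{gap}(a). Each heavy node has $\lambda\le2y_i^2$, and therefore
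$$m\min\{k^\alpha,\kappa\}\le m+2J\sum_{i\ \mathrm{heavy}}\min\{k^\alpha,y_i^2/\mu\}.$$

(b) By Lemma~\ref{gap}(b),
$$CEm^{-r}\ge w_{(m)}\ge\lambda/2\ge E(k+1)^{-r}/(2J).$$
Hence $m\le(2CJ)^{1/r}(k+1)=\tO(k)$.
\end{IEEEproof}

For fixed $b$, part (a) is optimal up to logarithmic factors, and taking $\alpha=1$ attains it deterministically. It does not rely on long numbers. For integer energies at most $W$, the slope $\lambda$ has denominator less than $N$, so all table values in a round have a common denominator $N^{\mO(1)}$ and numerators of $\mO(\log(NW))$ bits. Theorem~\ref{main} is more robust than part (a), since a few trees extremely close to the optimum force $\mu$ to be tiny but have little effect on $\kappa$.

Even when $\kappa$ is large, the first pass alone comes close to the optimum. The next bound saves a factor of $k$ in the $N/\varepsilon$ term of the approximation scheme in~\cite{MWW}, which applies to general trees.

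\begin{cor}\label{approx}
For every $y\in\RR^N$ and $\varepsilon\in(0,1)$, a set $S\in\Tk$ with $w(S)\ge(1-\varepsilon)F(k)$ can be found in $\tO(N+N/(\varepsilon k))$ operations.
\end{cor}

\begin{IEEEproof}
Let $q=\lceil2J/(\varepsilon k)\rceil$. If $k<2J+2$ or $k\le q$, use Theorem~\ref{main} with $\alpha=1$. Otherwise run the preprocessing and, if $\beta>0$, one first pass. Trace back from $e_0$ through pairs minimizing $a_i+b_j$. These pairs are tight, so Lemma~\ref{first} gives $L(S)\le\phi(\gamma)\le\gamma+\gamma/q$. By concavity and Lemma~\ref{gap}(a),
$$\lambda(k-1)\le\hF(k)\le F(k)+J\lambda,$$
so $\lambda\le2F(k)/k$. Hence $F(k)-w(S)\le J\lambda/q\le\varepsilon F(k)$.
\end{IEEEproof}

\section{Conclusion}\label{conclusion}

An exact wavelet tree projection of any real signal can be computed in $\tO(N+m\min\{k^\alpha,\kappa\})$ operations, without prior knowledge of $m$ or $\kappa$. For coefficients of bounded fixed-point precision, exactness therefore costs only logarithmic factors more than solving a relaxation. Signals with many heavy coefficients and many nearly optimal trees are still handled at the known rate $\tO(Nk^\alpha)$. Our results are asymptotic: we have neither optimized the logarithmic factors nor tested the algorithm numerically, and the test (\ref{test}) requires exact arithmetic.

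\end{document}
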